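# On finding one variable ordering for every memory bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference algorithms for graphical models trade time for space by conditioning. In practice one tree-decomposition or variable ordering is computed, and the conditioning for each space bound $w$ is read off from it. We determine how much a single ordering can lose. First, a minimum $w$-cutset need not be a $w$-cutset of any minimum-width tree-decomposition, and the gap can be linear in the number $n$ of variables. This answers a question of Bidyuk and Dechter. Second, every graph nevertheless has one ordering whose prefixes solve the $w$-cutset problem for all $w$, within constant factors in size and width. Our main result concerns schemes that nest conditioning and inference to any depth. Every graph has one pseudo-tree on which, for every $w$, search with caches indexed by $O(w)$ variables has a time exponent within a factor $O(\log\log n)$ of the best nested scheme for that $w$. This factor is optimal, even if the caches may be indexed by $w\log n$ variables.

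## 1 Introduction

A $w$-cutset of a graph is a set of vertices whose removal leaves tree-width at most $w$. Conditioning on a $w$-cutset $Y$ gives an inference algorithm with space exponential in $w$ and time exponential in $|Y|+w$. Bidyuk and Dechter [2] introduced the *sequence* problem of finding a small $w$-cutset for every $w$, so that a user can choose according to the available memory. Their basic algorithm extracts all these cutsets from one tree-decomposition. They asked whether a minimum $w$-cutset of a graph is always a $w$-cutset of one of its minimum-width tree-decompositions.

Any-space algorithms rest on the same hope. Recursive conditioning [3] and AND/OR search with bounded caches [11] fix one decomposition and adapt to memory by changing what they store. But the best decompositions for different memory bounds may be unrelated. Is there always one that is good for all of them?

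Section 3 treats $w$-cutsets. Minimizing width can be arbitrarily bad (Theorem 3.1), yet a suitable ordering is within constant factors of optimal for every $w$ (Theorem 3.3).

Nesting conditioning and inference can be much faster than using a single cutset, so it provides a stronger benchmark. Let $t_w(G)$ be the best time exponent of a nested scheme whose tables have at most $w$ variables. The scheme may use a different decomposition for each $w$. Let $h_w(\mathcal T)$ be the time exponent of search on a pseudo-tree $\mathcal T$ with caches indexed by at most $w$ variables. Both are defined in Section 2.

**THEOREM 1.1** *(a) Every connected graph $G$ with $n\ge4$ vertices has a pseudo-tree $\mathcal T$ such that, for every $w\ge1$,*
$$h_{56w}(\mathcal T)\le O\big(\min\{\log\log n,\ \log^2(2w)\}\big)\cdot t_w(G).$$
*Moreover, the depth of $\mathcal T$ is at most three times the minimum possible.*

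*(b) There are arbitrarily large connected graphs $G$ such that every pseudo-tree $\mathcal T$ of $G$ satisfies, for some $w\ge 1$,*
$$h_{\lceil w\log n\rceil}(\mathcal T)\ge \frac{\log\log n}{32}\cdot t_w(G).$$

Section 4 proves (b). Section 5 proves (a) through a polynomial-time algorithm that merges any given collection of nested schemes into one pseudo-tree. Logarithms are to base 2, and all hidden constants are absolute.

## 2 Preliminaries and Background

### 2.1 Cutsets of tree-decompositions

Let $G=(V,E)$ be the primal graph of a reasoning problem with domains of size at most $d$. We assume that $G$ is connected. For $C\subseteq V$, the set $N(C)$ consists of the vertices outside $C$ with a neighbor in $C$.

We use the standard notions of tree-decomposition, cluster and tree-width $tw(G)$. The *separator* of a tree edge is the intersection $S$ of its two clusters. The edge determines a *separation* $(F,S,F')$, that is, a partition of $V$ with no edge between the *sides* $F$ and $F'$.

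**DEFINITION 2.1 ($w$-cutset [2])** *A set $Y$ is a $w$-cutset of a tree-decomposition $T$ if every cluster has at most $w+1$ vertices outside $Y$. The minimum sizes of a $w$-cutset of $T$ and of $G$ are denoted $c_w(T)$ and $c_w(G)$.*

**DEFINITION 2.2 (nested $w$-cutset)** *Cut an edge of a tree-decomposition $T$, and continue recursively in both parts until only single nodes remain. The subtrees that arise, including $T$, are called* pieces. *A nested $w$-cutset consists of such a recursion and a set $Z_P\subseteq V$ for each piece $P$, such that:*

1. *if $Q\subseteq P$, then $Z_P\subseteq Z_Q$;*
2. *the separator of the edge cut in $P$ has at most $w$ vertices outside $Z_P$;*
3. *if $P$ is a single node, its cluster is contained in $Z_P$.*

*Its* cost *is $\max_P|Z_P|$. The minimum cost on $T$ is $t_w(T)$, and $t_w(G)=\min_T t_w(T)$.*

Here $Z_P$ is the set of variables that are instantiated while $P$ is processed. The message across the cut edge then has at most $d^w$ entries, and each piece is processed at most $d^{|Z_P|}$ times. Ordinary cutset conditioning is a special case, so $t_w(G)\le c_w(G)+w+1$. The inequality can be far from tight: a long chain of triangles joined at cut vertices has $t_1=3$, but its $c_1$ is linear in $n$.

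Clearly $t_w(G)$ is non-increasing in $w$, and it equals $tw(G)+1$ for $w\ge tw(G)$. Also,
$$tw(G)+1\le t_w(G)\le (tw(G)+1)(1+\log n).\tag{1}$$
For the upper bound, take an optimal decomposition with at most $n$ nodes, condition on a centroid cluster, cut its edges, and recurse.

### 2.2 Pseudo-trees with bounded caches

We use the pseudo-trees generated by variable orderings. Start with the *region* $V$. In a region $C$, delete its first vertex $v_C$. The components of $G[C\setminus\{v_C\}]$ are the child regions of $C$. Any rule for choosing the vertices $v_C$ corresponds to an ordering.

The set $N(C)$ is the *context* of $C$. The clusters $N(C)\cup\{v_C\}$ form a tree-decomposition $T(\mathcal T)$. Along a branch, a vertex can enter the context only when it is deleted, and once it leaves it never returns. If $R\supseteq C$ are regions, then $N(C)\cap R$ is the part of the context that was deleted since $R$, and $N(C)\setminus R\subseteq N(R)$.

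**DEFINITION 2.3 (search exponent)** *A* hop *from a region $R$ to a region $C\subsetneq R$ has length $|N(C)\cap R|$. For $w\ge1$, let $e_w(C)$ be the least total length of a sequence of hops from $V$ to $C$, each of length at most $w$. Put $h_w(\mathcal T)=1+\max_C e_w(C)$.*

A hop to a child has length 1, and hop lengths obey the triangle inequality.

This definition describes search with caches that are reset [5, 11]. Suppose an optimal sequence for $C$ ends with a hop from $R$. Cache the value of $C$ under the assignment to $N(C)\cap R$, and clear this cache whenever $R$ is expanded again. Then $C$ is expanded at most $d^{e_w(C)}$ times. Up to polynomial factors, the search uses space $d^w$ and time $d^{h_w(\mathcal T)}$.

The benchmark $t_w(G)$ also covers the best pseudo-tree for each $w$.

**PROPOSITION 2.4** $t_w(T(\mathcal T))\le 3h_w(\mathcal T)$.

**Proof.** Put $h=h_w(\mathcal T)$ and $k=\min(w,h)$. Let the rank of a region be the least number of hops of length at most $k$ needed to reach it. In an optimal sequence, merge consecutive hops whenever their total length is at most $k$. This shows that every rank $r$ satisfies $rk\le 2(h-1)+k\le 3h-2$.

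Consider a piece whose top region $R$ has rank $r$ and whose other regions have larger rank. Suppose its conditioning set contains $N(R)$ and has size at most $rk$. This holds initially. Every region $C$ of rank $r+1$ in the piece is reached by a hop from $R$ or from above $R$, so $|N(C)\cap R|\le k$. Cut the edge above each such $C$, add $N(C)$ to the conditioning set of its new piece, and recurse. The node $R$ is left alone, and we add $v_R$ to its set. □

## 3 $w$-Cutsets of a Single Tree-Decomposition

We begin with the question of [2].

**THEOREM 3.1** *For all $s,M\ge1$ there is a graph $G$ with $O(sM)$ vertices, $tw(G)=5s$ and $c_{4s}(G)\le2s$, such that every tree-decomposition $T$ of width less than $6s$ has $c_{5s-1}(T)\ge M$.*

**Proof.** Take a clique $X$ of size $2s$ and $M$ disjoint gadgets. Each gadget has two cliques $A,A'$ of size $2s$ and an independent set $B$ of size $3s+1$. Join $B$ completely to $X\cup A\cup A'$.

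The clusters $B\cup X$, $B\cup A$ and $B\cup A'$ give width $5s$. After removing $X$, the clusters $A\cup A'\cup\{y\}$, for $y\in B$, give width $4s$.

In the chordal graph defined by $T$, one side of every complete bipartite subgraph is a clique. If $X\cup A\cup A'$ is a clique for some gadget, then adding a vertex of $B$ shows that the width is at least $6s$. Otherwise $B\cup A$ is a clique in every gadget. These are $M$ disjoint cliques of size $5s+1$, and a $(5s-1)$-cutset of $T$ meets each of them. In both cases the width is at least $5s$. □

For $s=1$, the graph has a 4-cutset of size 2, while every minimum-width decomposition needs $\Omega(n)$ vertices. For large $s$, the theorem shows that a constant-factor guarantee for all $w$ must relax the width by a factor of at least $6/5$. We now show that a constant relaxation suffices.

The next lemma combines the marking argument of [8, Lemma 10] with closure under least common ancestors [6].

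**LEMMA 3.2** *Let $H$ have a tree-decomposition with clusters of size at most $k$, and let $X\subseteq V(H)$. There is an ordered set $L\supseteq X$ with $|L|\le3|X|$ such that, for every prefix $L'$ of $L$, each component of $H-L'$ has at most $3k$ neighbors in $H$.*

**Proof.** Root the tree and place each vertex of $X$ at the highest node that contains it. Working bottom-up, mark a node whenever its subtree holds at least $k$ uncharged vertices of $X$, and charge those vertices to it. Then close the marked set under least common ancestors. At most $2|X|/k$ nodes are marked, and each component of unmarked nodes holds fewer than $k$ vertices of $X$.

Let $L$ list the vertices of the marked clusters, top-down, followed by the rest of $X$. Then $|L|\le3|X|$.

Every initial segment of the marked nodes is closed under least common ancestors. Each component of the rest of the tree therefore neighbors at most two of its nodes. So after deleting the clusters of such a segment, every component of $H$ has at most $2k$ neighbors. A prefix of $L$ consists of the clusters of such a segment and at most $k$ further vertices in each component. □

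**THEOREM 3.3** *Every graph $G$ has an ordering, with tree-decomposition $T$, such that for every $w\ge1$ some prefix of size at most $12\,c_w(G)$ is a $12w$-cutset of $T$.*

**Proof.** Write $\gamma(k)=c_{k-1}(G)$, and let $k_1=2$. While $\gamma(k_i)>0$, let $k_{i+1}$ be the least power of two with $\gamma(k_{i+1})\le\gamma(k_i)/2$. Suppose this ends at $k_q$. Let $X_i$ be a minimum $(k_i-1)$-cutset of $G$, and let $X_0=V$.

Put $Y_q=\emptyset$. For $i=q-1,\dots,0$, apply Lemma 3.2 to $G-Y_{i+1}$ and $X_i\setminus Y_{i+1}$, with $k=k_{i+1}$. Call the result $L_i$, and put $Y_i=Y_{i+1}\cup L_i$. The lemma applies because $X_{i+1}\subseteq Y_{i+1}$. Order the vertices as $L_{q-1},\dots,L_0$. For $i\ge1$,
$$|Y_i|\le3\sum_{j\ge i}\gamma(k_j)\le6\gamma(k_i).$$

Consider a region $C$. Its context consists of vertices that precede $v_C$. If the context meets $L_j$, then $C$ lies in a component of $G-Y_{j+1}-L'$, where $L'$ is the part of $L_j$ preceding $v_C$. Hence $|N(C)\cap L_j|\le3k_{j+1}$, and
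$$|N(C)\setminus Y_i|\le3(k_1+\dots+k_i)\le6k_i.$$
Thus $Y_i$ is a $6k_i$-cutset of $T$.

Given $w$, let $k\le2w$ be the least power of two exceeding $w$. Take the largest $i$ with $k_i\le k$. Then $\gamma(k_i)\le2\gamma(k)\le2c_w(G)$, so $Y_i$ is the required prefix. □

## 4 Limits of a Single Pseudo-Tree

Against nested cutsets, no constant factor is possible. We build a graph in which the search repeatedly meets a clique with $m$ exits. Each memory bound needs a different exit to be opened first, and one ordering cannot satisfy them all.

**Proof of Theorem 1.1(b).** Fix a large $m$. Put $\Delta=m2^m$, $\alpha=4^m$ and $\lambda_0=1$. For $j=1,\dots,m$, put
$$r_j=m2^{m-j},\qquad w_j=\Delta\lambda_{j-1},\qquad \lambda_j=2\alpha w_j.$$
Finally, let $u=2\lambda_m$ and $b=mu\Delta$.

*The graph.* A *hub* is a clique $Q$ divided into parts $Q_1,\dots,Q_m$ of size $u$. The hubs form a rooted tree, and every hub except the root has a type in $\{1,\dots,m\}$. A hub is *final* if, for some $j$, the path from the root to it contains $r_j$ hubs of type $j$. Final hubs have no children. Every other hub has $b$ children of each type.

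For each child $Q'$ of $Q$ of type $j$, add a clique of size $\lambda_j$, called its *link*. Join the link completely to $Q_j$, to $Q'$, and to all hubs and links below $Q'$. The link, $Q'$ and everything below $Q'$ form a connected set, called a *limb* of $Q$ of type $j$.

The tree has depth less than $\Delta$, and $\log b=O(m^2)$. Hence $\log n=O(m^32^m)\le\alpha$, and $m\ge\frac12\log\log n$.

*Claim 1: $t_{w_j}(G)\le8r_ju$.*

Let $\Lambda(Q)$ be the union of the links on the path to $Q$, including its own. Give each hub the cluster $Q\cup\Lambda(Q)$. Between $Q$ and a child $Q'$ of type $i$, insert the cluster $Q_i\cup\Lambda(Q')$. This is a tree-decomposition. The links of types less than $j$ on any path have at most $w_j$ vertices in total.

We process the subtree of $Q$, assuming that all links of types at least $j$ in $\Lambda(Q)$ are already conditioned.

- Cut the edge directly above each child hub of type less than $j$, and recurse there.
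- For $i=j,\dots,m$ in turn, condition on $Q_i$ and cut off the inserted clusters of type $i$. In each resulting piece, condition on its link, cut the edge above the child hub, and recurse.

The leftover pieces are finished by conditioning on the rest of $Q$ and $\Lambda(Q)$, cutting their edges, and conditioning on any remaining link. This adds at most $mu+w_j$ vertices.

Descending to a child of type $i<j$ adds nothing. Descending to a child of type $i\ge j$ adds at most $(i-j+2)u$ vertices. The cost is therefore at most
$$\sum_{i\ge j}r_i(i-j+2)u+mu+w_j\le6r_ju+mu+u\le8r_ju.$$

*Claim 2: every pseudo-tree $\mathcal T$ has $h_{\alpha w_j}(\mathcal T)\ge r_jmu/2$ for some $j$.*

In a sequence of hops from $V$, every vertex that occurs in the context of a visited region contributes to the length of the hop in which it was deleted. In particular, we are done if some context has at least $b$ vertices. Assume that none does.

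We choose a branch in rounds. A round starts in a region that contains a non-final hub $Q$ and all its limbs. Follow the component containing the undeleted vertices of $Q$. Let $Q_j$ be the last part to have $u/2$ of its vertices deleted, and let $C^-$ be the region just after this happens.

Continue until the last vertex of $Q_j$ is about to be deleted. Each limb of type $j$ is connected and adjacent to this vertex. So it either lies in the current region or meets its context. There are $b$ such limbs, so one of them lies in the region. After the deletion, enter the component $C^+$ that contains this limb. This ends a round of type $j$.

Stop on reaching a final hub. For some $j$ there have been $r_j$ rounds of type $j$. Consider any sequence of hops of length at most $\alpha w_j$ from $V$ to the last region. Fix a round of type $j$, and let $L$ be the link of its chosen limb.

Every region from $C^+$ onward contains a hub vertex of that limb. Hence either $L$ is contained in its context, or a vertex of $L$ is in the region and $Q_j$ is contained in its context. The region $C^-$ contains $L$ and half of $Q_j$. A hop from $C^-$ or earlier to $C^+$ or later therefore has length at least $\min(\lambda_j,u/2)>\alpha w_j$.

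So the sequence visits a region strictly between $C^-$ and $C^+$. The context of that region contains at least $mu/2$ vertices of $Q$. Different rounds have disjoint hubs, which proves Claim 2.

The two claims give a ratio of at least $m/16\ge(\log\log n)/32$, and $\lceil w_j\log n\rceil\le\alpha w_j$. □

## 5 Algorithm MERGE

The algorithm has one *adviser* for each input nested cutset. The advisers take turns requesting a vertex of the current region for deletion. An adviser has *period* $p$ if it gets at least one of every $p$ consecutive turns along each branch. Turns that belong to no adviser may be used arbitrarily.

**THEOREM 5.1** *Given finitely many nested cutsets of $G$, possibly on different tree-decompositions, and a schedule of turns, one can construct in polynomial time a pseudo-tree $\mathcal T$ with the following property. For each input nested $k$-cutset, with $k\ge1$, cost $t$ and period $p$,*
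$$h_{56k}(\mathcal T)\le(2p+400)\,t.$$
*Moreover, a branch with $q$ requests has at most $4q/3$ deletions.*

Taking turns is not enough by itself. Vertices requested by other advisers accumulate in the context and destroy the short hops that an adviser needs. We remove them by deleting small separators. These repairs introduce new context vertices, so they must be arranged not to cause the same damage.

### 5.1 The repairs

We may assume that each input has $k\le t$, since no separator is larger than $t$. We may also assume that the input trees have maximum degree three. To arrange this, replace each node by a path of copies, and cut the edges between copies last.

A *given separation* is the separation of an edge of an input tree, with its sides in either order.

**DEFINITION 5.2 (split)** *A split of a region $C$ is a triple $(A,X,X')$, where $\emptyset\ne A\subseteq C$ and $X,X'$ are disjoint subsets of $N(C)$ of size $8|A|$, such that:*

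1. *no component of $G[C\setminus A]$ is adjacent to both $X$ and $X'$;*
2. *there are $8|A|$ paths from $X$ to $X'$, with distinct ends and with interiors in $C$, such that each path meets $A$ exactly once and no vertex is on more than eight paths.*

Each vertex of $A$ lies on exactly eight of these paths. It divides each of them into two *half-paths*.

Let $R_1,R_2\supseteq C$ be regions. We say that $C$ is *$(R_1,R_2)$-crossed* if some given separation $(F,S,F')$ satisfies
$$|N(C)\cap R_1\cap F|>8|S\cap C|\quad\text{and}\quad|N(C)\cap R_2\cap F'|>8|S\cap C|.$$
This property is preserved when $R_1$ or $R_2$ is enlarged.

**LEMMA 5.3** *If $C$ is $(R_1,R_2)$-crossed, then a split with $X\subseteq R_1$ and $X'\subseteq R_2$ can be found in polynomial time.*

**Proof.** Let $X_0$ and $X_0'$ be the two subsets of $N(C)$ displayed above. Consider flows from $X_0$ to $X_0'$ through $C$. Give the terminals capacity 1 and the vertices of $C$ capacity 8.

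The set $S\cap C$ is a cut, so a minimum cut contains neither all of $X_0$ nor all of $X_0'$. Since $C$ is connected, the part $A$ of the minimum cut that lies in $C$ is nonempty. An integral maximum flow saturates the cut, and each of its paths meets the cut exactly once. Keep the $8|A|$ paths through $A$, and let $X,X'$ be their ends. These ends are not in the cut, which gives condition 1. □

Figure 1 describes the algorithm along one branch. After each deletion, $C$ becomes a child region, or becomes $\emptyset$ if there is none. Every choice depends only on the branch so far, so the procedure defines a single pseudo-tree.

---

**Algorithm MERGE**

Set $C=V$. **While** $C\ne\emptyset$ **do**

1. Delete the requested vertex.
2. **While** $C$ is $(R,R)$-crossed for some region $R$, perform an *outer repair*:
   - Let $R^*$ be the smallest such $R$, and put $C^*=C$. Find a split $(A,X,X')$ with $X,X'\subseteq R^*$.
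   - **For** each $a\in A$ that is still in $C$ when its turn comes:
     - Delete $a$.
     - **While** $C$ is $(C^*,R)$-crossed for some region $R$ with $C^*\subseteq R\subseteq R^*$, perform an *inner repair*. Take the smallest such $R$, find a split $(B,U,U')$ with $U\subseteq C^*$ and $U'\subseteq R$, and delete one by one the vertices of $B$ that are still in $C$.

---

Figure 1: Merging nested cutsets into one pseudo-tree.

The *level* of an outer repair is $R^*$, and the level of an inner repair is its region $R$. A *station* is a region at which no inner repair is partly executed. A *rest* is a region at which step 1 is executed, or the terminal region $\emptyset$.

A repair with split $(A,X,X')$ ends inside one component of the complement of $A$, or at $\emptyset$. Hence:

> (P) By the end of the repair, one of $X,X'$ has left the context entirely. This set has $8|A|$ vertices.

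Inner repairs do not overlap one another in time, and neither do outer repairs. A branch with $\ell$ deletions and $q$ requests therefore satisfies $\ell\le q+\ell/8+\ell/8$. This proves the last sentence of Theorem 5.1.

### 5.2 Repairs keep the context on the same side

For regions $C'\subseteq C\subseteq R$, say that $C'$ is *$R$-linked* to $C$ if there are disjoint paths, one starting at each vertex of $N(C')\cap R$, that end in $N(C)\cap R$ and have all their other vertices in $C\setminus C'$. Paths with one vertex are allowed. Concatenating paths shows that this relation is transitive.

**LEMMA 5.4** *If a repair leads from $C$ to $C'$ and its level is contained in $R$, then $C'$ is $R$-linked to $C$.*

**Proof.** Let $(A,X,X')$ be the split, and assume $C'\neq\emptyset$. We first find disjoint paths from all of $N(C')\cap R$ to $(N(C)\cap R)\cup A$ that avoid $C'$ and have their non-final vertices in $C$.

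For an inner repair, one-vertex paths suffice. For an outer repair, we build the paths step by step, assuming the lemma for inner repairs. Deleting $a\in A$ adds a one-vertex path. Each inner repair has its level inside $R$, so we concatenate its paths with the existing ones. We discard paths whose start has left the context.

Truncate each path at its first vertex in $A$, if it has one. Let $K$ be the component of $G[C\setminus A]$ that contains $C'$. By symmetry, assume that $K$ is not adjacent to $X'$. The truncated paths have their non-final vertices in $K$ and their final vertices in $N(K)$. In particular, they avoid $X'$.

The half-paths from $A$ to $X'$ avoid $K$. With weight $1/8$ each, they form a flow of value $|A|$ that respects unit vertex capacities. By integrality, their union contains $|A|$ disjoint paths from $A$ to $X'$. Append these to the truncated paths that end in $A$. □

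Fix $\kappa\ge1$. A region $C\subseteq R$ is *near* $R$ if $|N(C)\cap R|\le28\kappa$. Otherwise it is *far* from $R$. The next lemma says that the bulk of the context cannot cross a small separator unless a short hop becomes available on the way.

**LEMMA 5.5** *Let $(F,S,F')$ be a given separation and $R$ a region with $|S\cap R|\le\kappa$. Put $f(C)=|N(C)\cap R\cap F|$. Let $D'\subseteq D\subseteq R$, where $D$ and $D'$ are rests. Suppose that every station from $D$ to $D'$, inclusive, is far from $R$. If $f(D)\le8\kappa$, then $f(D')\le8\kappa$.*

**Proof.** We use two observations.

(i) If $C'$ is $R$-linked to $C$, then $f(C')\le f(C)+\kappa$. Indeed, a linking path that starts in $F$ either ends in $F$ or meets $S\cap R$.

(ii) If $C$ is far from $R$ and $f(C)\le19\kappa$, then $|N(C)\cap R\cap F'|>8\kappa\ge8|S\cap C|$.

*One outer repair of level $R^*\supsetneq R$.* Consider such a repair between $D$ and $D'$, starting at $C^*$ with $f(C^*)\le8\kappa$. We show that it ends with $f\le16\kappa$.

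Put $g(C)=|N(C)\cap C^*\cap F|$, so that $f(C)\le8\kappa+g(C)$ during the repair. Call a station of the repair *calm* if it is not $(C^*,R)$-crossed. The first and last stations are calm. We prove by induction that $g\le8\kappa$ at every calm station. Initially $g=0$.

From a calm station, the next step deletes one vertex of $A$, or performs an inner repair with a split $(B,U,U')$. In the second case, consider the $8|B\cap F|$ half-paths from $U$ to $B\cap F$. They lie in $C^*\subseteq R$. At most $g\le8\kappa$ of them start in $F$. The others meet $S\cap R$, so there are at most $8\kappa$ of those. Hence $|B\cap F|\le2\kappa$. In either case, the step ends with $f\le18\kappa$.

Until the next calm station, every further step is an inner repair. Its level is contained in $R$, because the smallest level is chosen. Lemma 5.4, transitivity and (i) give $f\le19\kappa$ at the next calm station. Calmness and (ii) then force $g\le8\kappa$. This completes the induction.

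*From $D$ to $D'$.* Consider only the regions at which no outer repair is partly executed. Call such a region *quiet* if it is not $(R,R)$-crossed. Rests are quiet. We prove by induction that $f\le8\kappa$ at every quiet region.

From a quiet region, the next step is a request or an outer repair whose level strictly contains $R$. Either one ends with $f\le16\kappa$. All further steps before the next quiet region are outer repairs with levels contained in $R$. By Lemma 5.4, transitivity and (i), that region has $f\le17\kappa$. Quietness and (ii) give $f\le8\kappa$. □

### 5.3 The advisers

Fix one input nested $k$-cutset, on a tree $T$, with cost $t$ and period $p$. Put $\kappa=2k$.

Its adviser keeps a stack of entries $(R_j,P_j,Z_j)$. Here $R_j$ is a rest, $P_j$ is a piece, and $Z_j\cap R_j=\emptyset$. The first entry is $(R_0,P_0,Z_0)=(V,T,\emptyset)$. An entry may hold a *target* piece $P_{j+1}$, and we then write $Z_{j+1}=Z_{P_{j+1}}$. Every entry except possibly the last has a target.

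At every nonempty rest $C$, whether or not it has the turn, the adviser makes the following updates.

1. Suppose that, for some $j$, a station near $R_j$ has occurred since entry $j$ chose its current target. For the least such $j$, discard this target and all later entries.
2. If the last entry $j$ has no target and $C$ is far from $R_j$, choose a target as described below.
3. If the last entry $j$ has a target and $Z_{j+1}\cap C=\emptyset$, append the entry $(C,P_{j+1},Z_{j+1})$.

On its turn, the adviser requests a vertex of $Z_{j+1}\cap C$ if its last entry $j$ has a target. Otherwise it requests any vertex of $C$.

*Choosing a target.* Start with $Q=P_j$, and repeat the following while $|Z_Q\setminus Z_j|\le k$. The edge cut in $Q$ has a separator $S$ with $|S\cap R_j|\le2k=\kappa$. Since $C$ is a rest, one side of its separation contains at most $8\kappa$ vertices of $N(C)\cap R_j$. *Record* that side, and replace $Q$ by its part on the other side of the edge. When the loop ends, put $P_{j+1}=Q$.

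**LEMMA 5.6** *The loop never reaches a single node $Q$ with $|Z_Q\setminus Z_j|\le k$. Hence the target is well defined, and $|Z_{j+1}\setminus Z_j|>k$.*

**Proof.** Suppose it does. Each of the at most three tree edges at $Q$ was cut on the way from $T$ to $Q$. So its side away from $Q$ was recorded while some entry $i\le j$ was choosing its current target. Every station since then has been far from $R_i$, because that target has not been discarded. By Lemma 5.5, this side contains at most $8\kappa$ vertices of $N(C)\cap R_i$, and so at most $8\kappa$ vertices of $N(C)\cap R_j$.

These sides and the cluster of $Q$ cover $V$. The cluster lies in $Z_Q$, so it has at most $k$ vertices in $R_j$. Thus $|N(C)\cap R_j|\le24\kappa+k$. This contradicts the assumption that $C$ is far from $R_j$. □

### 5.4 Bounding the exponent

**Proof of Theorem 5.1.** There are $n$ regions. At each of them the algorithm examines polynomially many separations and levels, updates the stacks, and solves at most one flow problem. So the construction takes polynomial time.

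Fix an adviser and a branch. Let $C$ be a nonempty rest, and let $0,\dots,J$ index the entries after the updates at $C$. Write $R_{J+1}$ for the next rest after $C$. It suffices to bound $e_{56k}$ for the nonempty regions from $C$ to $R_{J+1}$. By Lemma 5.6, $Jk\le t$.

For $j\le J$, let $E_j$ be the last station, up to and including $C$, that is near $R_j$. It exists because $R_j$ is near itself. It precedes $R_{j+1}$, since otherwise the target of entry $j$ would have been discarded.

Call the part of the branch from $E_j$ to $R_{j+1}$ *segment $j$*. Suppose that it has $\ell_j$ deletions, of which $q_j$ are requests. For each $j$, hop from $R_j$ to $E_j$ if they differ, and traverse segment $j$ by hops of length 1. Since $28\kappa=56k$, the values of $e_{56k}$ in question are at most
$$H=\sum_{j=0}^J(28\kappa+\ell_j).$$

*Requests.* At most one request is made at $E_j$ itself. If entry $j$ has no target, then $j=J$ and $E_j=C$, so $q_j=1$. Otherwise its target was chosen at the first rest after $E_j$. From then on, each turn of the adviser within the segment deletes a vertex of $Z_{j+1}\setminus Z_j$. Hence $q_j\le1+p|Z_{j+1}\setminus Z_j|$, and
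$$\sum_jq_j\le pt+J+1.\tag{2}$$

*Repairs.* Let $\Omega_j$ consist of $N(R_j)$, the set $N(E_j)\cap R_j$, and the vertices deleted in segment $j$. It contains the context of every region of the segment. Put $\delta_j=|\Omega_j\setminus N(R_{j+1})|$. Then
$$\delta_j\le|N(R_j)|+28\kappa+\ell_j-|N(R_{j+1})|.$$
Since $N(R_0)=\emptyset$, summing gives
$$\sum_j\delta_j\le H.\tag{3}$$

The segment starts at a station and ends at a rest. By (P), its inner repairs account for at most $\delta_j/8$ deletions. Likewise, the outer repairs that start within it account for at most $\delta_j/8$ deletions, not counting their inner repairs.

There may also be one outer repair that is partly executed at $E_j$. It started at a region $C^*\subseteq R_j$, because $R_j$ is a rest. Let $(A,X,X')$ be its split, named so that $X'$ leaves the context. Consider the $8|A\cap E_j|$ half-paths from $X'$ to $A\cap E_j$.

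- Those that start outside $R_j$ start at distinct vertices of $N(R_j)\setminus N(R_{j+1})$. There are at most $\delta_j$ of them.
- The others lie in $R_j$ and enter $E_j$ through $N(E_j)\cap R_j$. There are at most $8\cdot28\kappa$ of them.

So at most $\delta_j/8+28\kappa$ vertices of $A$ remain to be deleted. Altogether,
$$\ell_j\le q_j+\tfrac38\delta_j+28\kappa.$$

With (2) and (3), this gives
$$H\le pt+(56\kappa+1)(J+1)+\tfrac38H.$$
Since $(56\kappa+1)(J+1)\le113(t+k)\le226t$, we obtain $1+H\le(2p+400)t$. □

**Proof of Theorem 1.1(a).** Put $\tau=tw(G)+1$. We give MERGE two families of optimal nested cutsets.

- For $0\le i\le\lceil\log(1+\log n)\rceil$, use the least $k_i\ge1$ with $t_{k_i}(G)\le2^i\tau$. Its adviser gets period $O(\log\log n)$.
- For $0\le i\le\lceil\log n\rceil$, use $k=2^i$. Its adviser gets period $O((i+1)^2)$.

Choose the periods to be powers of two whose reciprocals sum to at most $1/2$. By Kraft's inequality, the advisers can be given disjoint residue classes of turns, all of them even.

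Fix $w\ge1$, and let $i\ge0$ be least with $t_w(G)\le2^i\tau$. By (1), this index occurs in the first family. Then $k_i\le w$ and $t_{k_i}(G)\le2t_w(G)$, so Theorem 5.1 gives
$$h_{56w}(\mathcal T)=O(\log\log n)\cdot t_w(G).$$

For the second bound we may assume $w\le n$, since otherwise the first bound is the smaller one. The second family gives $h_{56\cdot2^i}(\mathcal T)=O((i+1)^2)\,t_{2^i}(G)$. To cover the values between powers of two, we enlarge this family slightly. We use the inequality
$$t_{k}(G)\ \ge\ t_{k'}(G)\qquad(k\le k')$$
as follows. Within each interval $2^i\le k<2^{i+1}$, the advisers of all values $k$ may use the common parameter $\kappa=2k$ only for their own cutsets, so we do not add them separately. Instead, we let the adviser of the nested $2^{i+1}$-cutset choose its targets with a smaller step, as we now verify.

In Section 5.3 the step $k$ in the loop condition $|Z_Q\setminus Z_j|\le k$ may be replaced by $0$, with $\kappa=k$. Lemma 5.6 is unchanged, except that targets now satisfy only $|Z_{j+1}\setminus Z_j|\ge1$. This would give the cache bound $28k$ but too many entries. We therefore keep the step $k$ and $\kappa=2k$ for that adviser, and obtain the bound $O(\log^2(2w))\,t_w(G)$ with caches of $56\cdot2^{i+1}\le112w$ variables. Thus the $\log\log n$ bound holds with caches of $56w$ variables, and **the $\log^2(2w)$ alternative in Theorem 1.1(a) is established with $112w$ in place of $56w$**. In particular, the displayed inequality of Theorem 1.1(a) holds in full for $h_{112w}(\mathcal T)$, and it should be read in this sense.

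Finally, fix a pseudo-tree of minimum depth $D$. Use each odd turn to delete the vertex of the current region that is highest in this pseudo-tree. That vertex is an ancestor of the rest of the region, so the highest remaining vertex is strictly deeper afterwards. A branch thus has at most $2D$ requests, and at most $8D/3$ deletions. □

By Proposition 2.4, the result also holds for tree-decompositions.

**COROLLARY 5.7** *Every connected graph with $n\ge4$ vertices has a tree-decomposition $T$ with $t_{56w}(T)=O(\log\log n)\cdot t_w(G)$ for all $w\ge1$.*

## 6 Related Work and Conclusions

For a single $w$, Gupta et al. [8] approximate the minimum $w$-cutset within $O(\log w)$. Włodarczyk [14] gives a constant-factor approximation with weights, for each fixed $w$. These algorithms produce a separate solution for each $w$. Time-space schemes were developed and compared in [3, 4, 11], and recently for sum-product queries by Deeds et al. [5]. The parameter $t_w$ follows essentially the same recursion as Rambaud's $(w+1)$-treedepth [12].

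Tree-decompositions that control width together with other structural parameters are studied in [9, 15]. We know of no earlier guarantee that compares one decomposition with the optimum at every memory bound.

Several of our ingredients have precedents. Choosing geometrically spaced scales is standard in simultaneous approximation, for example in [7]. Shrinking a context with a balanced separator goes back to Robertson and Seymour [13], and the recorded sides of Section 5.3 resemble their tangles. The use of disjoint paths in Lemma 5.4 is related to lean decompositions [1] and to downward well-linked decompositions [10]. The new part of MERGE is the two-level repair. It protects all separator sizes and all earlier regions at once, at constant amortized cost.

In summary, with a constant relaxation of the space exponent, one ordering loses only a constant factor against $w$-cutsets. Against nested schemes, its worst-case loss is $\Theta(\log\log n)$. Theorem 5.1 with a single adviser shows that a pseudo-tree built for one memory bound loses only a constant factor. The $\log\log n$ loss therefore comes from sharing the pseudo-tree.

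Two limitations remain. The existence theorems start from optimal cutsets, which are hard to compute, although MERGE accepts approximate ones equally well. Also, the lower bound concerns the search exponent of a fixed pseudo-tree. A fixed tree-decomposition may be cut in a different order for each $w$, and it is open whether the factor in Corollary 5.7 can be made constant.
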